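\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ep}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}

\title{\bf When Gaussian Graphical Models Admit Nearly Root-$n$ Inference under a Fixed Rate of Independent Cell-wise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf\large Abstract}\end{center}

Posterior robustness guarantees that infinitely large outliers are ignored, but it does not address a fixed fraction of outliers of moderate size. We consider $n$ observations from a $p$-dimensional Gaussian copula. The cells are replaced independently, each with probability at most $\ep<1/2$, by draws from unknown distributions that may depend on the values they replace. Under a nondegeneracy condition on the correlations, we prove that the data determine all the correlations at the rate $\sqrt{\log(np)/n}\,(\log n)^3$, up to one unknown factor for each variable. Zeros of the precision matrix can remove these factors. In particular, the precision matrix is estimated at this rate, with no additive term in $\ep$, if it has bounded absolute row sums and its graph has no cycle shorter than five and at least two strong edges at each vertex. For any fixed connected graph containing a path on four vertices, and for almost every parameter value, we characterize the real-analytic functionals that are estimable at a nearly parametric rate. The others cannot be estimated faster than $1/\log n$. For fixed $p$ and normal margins, a posterior based on grouped data selects the graph consistently and attains the fast rate up to a larger power of $\log n$.

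\bigskip\noindent
{\bf Key words}: Cell-wise outlier; Gaussian copula; Graphical model; Minimax lower bound; Posterior contraction.

\section{Introduction}

Outliers in individual cells of a data matrix can create edges of a graphical model or hide them. \citet{HIS} addressed this problem with the correlation-intact sandwich mixture (CSM), in which each cell is multiplied by its own independent latent scale. They proved that, at a fixed sample size and for almost all configurations, the CSM posterior discards the cells that diverge to infinity. In applications, however, outliers are finite, their mechanism is unknown, and their number grows with the sample size. The question behind their work is whether the dependence structure can then be learned about as accurately as from clean data.

Existing theory does not give such a guarantee. Results on posterior robustness concern diverging outliers \citep{Des,GDB,Ara}. In Huber's row-wise model with contamination rate $\ep$, an error of order $\ep$ is unavoidable \citep{CGR}. For the cell-wise model of \citet{AVYZ}, \citet{LT} obtained element-wise errors of order $\sqrt{\log p/n}+\ep$; see \citet{HRR} for a recent review. The term $\ep$ is known to disappear when the contamination is restricted to additive shifts \citep{CJ,KG} or to missingness \citep{VPHK}, but the minimax rates for variances are then logarithmic in $n$. Independence of the errors across coordinates has also been used for identification, for example in deconvolution \citep{GLL} and in Gaussian trees with additive noise \citep{KHC}.

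In this paper we keep one structural assumption of the CSM, namely that the cells are corrupted independently of each other. We assume nothing about the distribution of an outlier or about its dependence on the value it replaces. We allow any fixed rate $\ep<1/2$ and unknown margins. Our main theorem states that, under a nondegeneracy condition, such contamination has a single effect above the parametric noise level, up to logarithms: it can multiply each correlation $\rho_{kl}$ by a product $\lambda_k\lambda_l$. This is the ambiguity that results from erasing the diagonal of a covariance matrix. The constants in the theorem do not depend on the dimension.

We derive three consequences. First, for explicit classes of sparse graphs, the erased diagonal is recovered from the missing edges, and the precision matrix is estimated at the clean-data rate up to logarithms. Second, for a fixed connected graph that contains a path on four vertices, and generic parameters, a linear-algebraic criterion decides whether a functional has a nearly parametric rate or no rate better than $1/\log n$. Third, for fixed $p$ and normal margins, a posterior that learns the outlier mechanism attains nearly parametric rates. To our knowledge, polynomial rates have not been available at a fixed rate of arbitrary value-dependent contamination.

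Our argument diagonalizes observable two-way operators, an idea used for latent variable models by \citet{Cha} and \citet{HS}. Here the operators are severely ill-posed, and the point is to show that this costs only a logarithmic factor. A preliminary lemma compares determinants in the spirit of \citet{Ste}. The lower bound uses the Fourier matching technique of \citet{CJ} and \citet{KG}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:theory} states the main theorems and examines the necessity of their conditions. Section~\ref{sec:post} treats the posterior, and Section~\ref{sec:disc} discusses limitations. Complete proofs are in the Supplementary Materials.

\section{Graphical Models and Independent Cell-wise Contamination}\label{sec:model}

\subsection{Sampling model}

We observe $n$ independent copies of $y=(y_1,\dots,y_p)$. Let $z\sim{\rm N}_p(0,R)$, where $R=(\rho_{kl})$ is a positive definite correlation matrix, and write $\Om=R^{-1}$. The graph of $R$ joins $k\ne l$ when $\Om_{kl}\neq0$. Given $z$, the cells $y_1,\dots,y_p$ are independent, and
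\begin{equation}\label{eq:model}
y_k\mid z\ \sim\ K_k(z_k,\cdot)=(1-\ep)\,\delta_{\{\tau_k(z_k)\}}+\ep\,Q_k(z_k,\cdot).
\end{equation}
Here $\tau_k:\Rb\to\Rb$ is an unknown strictly increasing function and $Q_k$ is an unknown Markov kernel. The constant $\ep\in(0,1/2)$ is a known upper bound on the contamination rate. We denote by $\Pc(R)$ the set of all laws of $y$ obtained in this way.

Without contamination, this is the Gaussian copula graphical model \citep{LLW}, and normal margins correspond to $\tau_k(z)=\mu_k+\sigma_kz$. Since $Q_k(z,\cdot)$ may put mass on $\tau_k(z)$, the actual probability of contamination can vary with the variable and with its value.

\subsection{Conditions on correlations and graphs}

\begin{df}\label{df:reg}
Let $b\in(0,1)$. The matrix $R$ is $b$-bounded if $|\rho_{kl}|\le1-b$ for all $k\ne l$. It is $b$-regular if, in addition, every index $k$ belongs to a quadruple of distinct indices $(k,k',l,l')$ such that
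\[
\min\{|\rho_{kl}|,|\rho_{kl'}|,|\rho_{k'l}|,|\rho_{k'l'}|\}\ge b,\qquad
\big|\,|\rho_{kl}\rho_{k'l'}|-|\rho_{kl'}\rho_{k'l}|\,\big|\ge b .
\]
\end{df}

The condition concerns one quadruple per variable, so most correlations may be tiny or zero. For example, it holds with a single $b$ for all $p\ge5$ if $\Om$ is proportional to $I-aB$, where $B$ is the adjacency matrix of the $p$-cycle and $a\in(0,1/2)$ is fixed.

\begin{df}
A vertex of a graph is pinned if it is the only common neighbor of two distinct nonadjacent vertices. It is simplicial if its neighbors are pairwise adjacent.
\end{df}

In a graph without cycles of length four, every vertex is of exactly one of these two types.

\subsection{Remarks on other contamination models}

The CSM with a constant mean has $y_k=\mu_k+t_k\sigma_kz_k$, where the $t_k$ are independent and equal to one with probability $1-\phi$. It is a case of (\ref{eq:model}) when $\phi\le\ep$, whatever the law of the remaining values of $t_k$. Other cases are additive shifts, misplaced decimal points, and dropout with a value-dependent probability at most $\ep$. The model of \citet{AVYZ} used by \citet{LT} is not nested with ours. It allows the outlying values in a row to be dependent, but requires them to be independent of the clean values.

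\section{Theory of Inference at a Fixed Contamination Rate}\label{sec:theory}

\subsection{Stability of the correlations}

For two laws on $\Rb^p$, define
\[
d(P,P')=\max_{k\ne l}\ \sup_{I,I'}\big|P(y_k\in I,\,y_l\in I')-P'(y_k\in I,\,y_l\in I')\big| ,
\]
where $I$ and $I'$ range over intervals. Let $\mathbb{P}_n$ be the empirical distribution. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL} and a union bound give, for every $P$,
\begin{equation}\label{eq:vc}
\Pr\{d(\mathbb{P}_n,P)>x\}\le4p^2(n+1)^4\exp(-nx^2/32).
\end{equation}
Thus $P$ is learned in this distance at a nearly parametric rate, however irregular the outliers are. The main theorem transfers this accuracy to $R$.

\begin{thm}\label{thm:main}
There are constants $C,\delta_0>0$, depending only on $\ep$ and $b$, with the following property. Let $R$ be $b$-regular, let $R'$ be $b$-bounded, and suppose that $P\in\Pc(R)$ and $P'\in\Pc(R')$ satisfy $d(P,P')\le\delta$, where $0<\delta\le\delta_0$. Then there exist $\lambda_1,\dots,\lambda_p\in[1/C,C]$ such that
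\begin{equation}\label{eq:main}
\max_{k\ne l}|\rho'_{kl}-\lambda_k\lambda_l\rho_{kl}|\le C\,\delta\,\{\log(1/\delta)\}^3 .
\end{equation}
\end{thm}

The proof is in Section~\ref{sm:main}. To see the idea, let $P=P'$ and ignore integrability. Since $\ep<1/2$, the kernels are invertible, so some function $u_l(y_l)$ has conditional mean $z_l$ in the second model. The signed measure $\E[u_l(y_l);y_k\in\cdot\,]$ is then $\rho'_{kl}$ times a measure that does not depend on $l$. We compute the same measure in the first model, invert $K_k$, and expand in Hermite polynomials. The coefficients of order $j$ satisfy
\[
\rho_{kl}^{\,j}\,\hat h_l(j)=\rho'_{kl}\,\hat f_k(j)\qquad(k\ne l)
\]
for certain functions $h_l$ and $f_k$. A quadruple as in Definition~\ref{df:reg} forces $\hat f_k(j)=0$ for $j\ne1$, and the remaining equation gives (\ref{eq:main}). The poorly determined coefficients of high order do not enter this last equation, which is why the bound is nearly linear in $\delta$.

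\subsection{Estimation of high-dimensional graphical models}

Put $\delta_n=16\sqrt{\log(np)/n}$ and $r_n=\delta_n(\log n)^3$. For a class $\Cc$ of correlation matrices, define
\[
\widehat\Cc=\{R'\in\Cc:\ d(\mathbb{P}_n,P')\le\delta_n\text{ for some }P'\in\Pc(R')\}.
\]
By (\ref{eq:vc}), this is a confidence set of level at least $1-1/(np)$ when $p\ge4$. It depends on the data only through the ranks, with ties, in each column. Any of its elements can serve as an estimator.

\begin{thm}\label{thm:graph}
Let $\Cc$ be a class of $b$-regular $p\times p$ correlation matrices whose inverses have absolute row sums at most $1/b$. Let the data follow $P\in\Pc(R)$ with $R\in\Cc$. There is a constant $C$, depending only on $\ep$ and $b$, such that if $n\ge C\log p$, then with probability at least $1-1/(np)$ we have $R\in\widehat\Cc$, and every $R'\in\widehat\Cc$ satisfies the following.
\begin{itemize}
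\item[(a)] Suppose that, in every member of $\Cc$, all edges have $|\Om_{kl}|\ge b$. Then $R'$ and $R$ have the same graph, and $|\rho'_{kl}-\rho_{kl}|\le Cr_n$ whenever $k$ and $l$ are pinned.
\item[(b)] Suppose that, in every member of $\Cc$, the graph has no cycle of length three or four, and each vertex lies on at least two edges with $|\Om_{kl}|\ge b$. Then
\[
\max_{k,l}|\rho'_{kl}-\rho_{kl}|+\max_{k,l}|\Om'_{kl}-\Om_{kl}|\le Cr_n .
\]
\end{itemize}
\end{thm}

The contamination rate affects only the constant, even though almost every row may contain outliers. In part (b), the graph is unknown and the remaining edges may be arbitrarily weak. Thresholding $\Om'$ at $Cr_n$ selects no false edge and finds every edge with $|\Om_{kl}|>2Cr_n$.

\subsection{On the necessity of a condition on the graph}

The factors $\lambda_k$ cannot be removed from Theorem~\ref{thm:main}.

\begin{prop}\label{prop:lower}
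Let $v$ be the smallest eigenvalue of $R$, and let $n\ge2$. Let $D$ be a diagonal matrix with entries at most $\ep v/(4\log n)$ in absolute value, and let $R'$ be the correlation matrix of $R+D$. There are $P\in\Pc(R)$ and $P'\in\Pc(R')$, with normal margins and additive outliers, whose $n$-fold products are within $C/n$ in total variation. Here $C$ depends only on $p$ and $v$.
\end{prop}

Combining the two bounds gives an exact criterion. For a graph $G$, let $\Kc_G$ be the cone of positive definite matrices that vanish at the non-edges of $G$. Let $\Mc_G$ be the manifold of correlation matrices with inverse in $\Kc_G$. Let $\psi$ be a real-analytic function on the set of correlation matrices, such as a correlation or a partial correlation. We extend it to covariance matrices by scale invariance.

\begin{df}
The function $\psi$ is diagonal-free at $R\in\Mc_G$ if $\frac{d}{ds}\psi(R+sD)|_{s=0}=0$ for every diagonal matrix $D$ such that $(\Om D\Om)_{kl}=0$ at all non-edges $\{k,l\}$ of $G$.
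\end{df}

\begin{thm}\label{thm:dich}
Fix $\psi$ and a connected graph $G$ that contains a path on four vertices. There is a closed null set $\mathcal N\subset\Mc_G$ such that exactly one of the following holds.
\begin{itemize}
\item[(i)] The function $\psi$ is diagonal-free at every $R\in\Mc_G\setminus\mathcal N$. For each such $R$, there are a neighborhood $U\subset\Mc_G$, a constant $C$ and estimators $\hat\psi_n$ with
\[
\lim_{n\to\infty}\ \sup_{R_1\in U}\ \sup_{P\in\Pc(R_1)}\Pr\Big\{|\hat\psi_n-\psi(R_1)|>C\,\frac{(\log n)^{7/2}}{\sqrt n}\Big\}=0 .
\]
\item[(ii)] The function $\psi$ is diagonal-free at no $R\in\Mc_G\setminus\mathcal N$. For each such $R$, there is $c>0$ such that, for every neighborhood $U\subset\Mc_G$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi_n}\ \sup_{R_1\in U}\ \sup_{P\in\Pc(R_1)}\Pr\Big\{|\hat\psi_n-\psi(R_1)|\ge\frac{c}{\log n}\Big\}\ge\frac12 .
\]
\end{itemize}
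\end{thm}

The estimator in (i) is $\psi(R')$ for any $R'\in\widehat\Cc$, where $\Cc$ consists of all $b$-bounded members of $\Mc_G$ and $b$ is sufficiently small.

The criterion is often visible in the graph. If $k$ is simplicial, adding $s$ to the $k$-th diagonal entry of $R$ changes $\Om$ only on the clique formed by $k$ and its neighbors. It also divides $\rho_{kl}$ by $\sqrt{1+s}$. By Proposition~\ref{prop:lower}, no nonzero correlation involving $k$ is estimable faster than $1/\log n$. For leaves of trees, the corresponding ambiguity under additive noise appears in \citet{KHC}. For graphs as in Theorem~\ref{thm:dich} and generic parameters, we obtain the following examples.
\begin{itemize}
\item If $G$ has no cycle of length four, $\rho_{kl}$ has a nearly parametric rate exactly when neither $k$ nor $l$ is simplicial.
\item If $G$ is complete, no single correlation has such a rate, but every ratio $\rho_{kl}\rho_{k'l'}/(\rho_{kl'}\rho_{k'l})$ does, by Theorem~\ref{thm:main}.
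\item The graph in the simulation study of \citet{HIS} has $p=12$ and joins $k$ and $l$ when $|k-l|\le2$. The non-edges $\{m-2,m+2\}$ force $D_{mm}=0$ for $3\le m\le10$. The non-edges $\{1,4\}$ and $\{9,12\}$ then do so for $m=2$ and $m=11$. Hence exactly the correlations among variables $2,\dots,11$ have nearly parametric rates.
\end{itemize}

\subsection{On the necessity of the bound $\ep<1/2$}

Suppose that $\ep=1/2$ were allowed. Take $\tau_k(z)=z$, and let the outlier for the $k$-th variable be $-z_k$. Changing the signs of all the correlations of that variable then leaves both the law of $y$ and the graph unchanged. Hence even the correlation between two pinned vertices is not identified at $\ep=1/2$, unless it is zero.

\section{Posterior Inference}\label{sec:post}

\subsection{Model and prior}

We now fix $p$ and assume normal margins, so that the clean vector is ${\rm N}_p(\mu,\Sigma)$. The kernels $Q_k$ need not have densities, and we therefore condition on grouped data. Put $\ell=\log n$. The multiples of $\ell^{-3}$ in $[-\ell^4,\ell^4]$ divide the line into $M$ intervals, and we record the interval containing each cell.

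In the Bayesian model, $z\sim{\rm N}_p(0,R)$. With probability $1-\ep$, the $k$-th cell reports the interval containing $\mu_k+\sigma_kz_k$. Otherwise it reports an interval drawn from a probability vector $q_k(z_k)$. The prior is as follows.
\begin{itemize}
\item A graph $G$ with $|G|$ edges has probability proportional to $\exp(-\ell^A|G|)$, where $A\ge34$ is fixed.
\item Given $G$, the pair $(\mu,\Sigma^{-1})$ has a density that does not depend on $n$ and is supported on a compact subset of $\Rb^p\times\Kc_G$. A truncated normal and $G$-Wishart prior is an example.
\item Independently, each $q_k$ is a step function with a geometrically distributed number of knots. The knots are independent ${\rm N}(0,1)$ variables, and the values are independent and uniform on the simplex.
\end{itemize}
The powers of $\ell$ are chosen to keep the proof short.

\subsection{Posterior contraction}

We write $G'$ and $R'$ for the graph and the correlation matrix of a posterior draw.

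\begin{thm}\label{thm:post}
Let the data follow (\ref{eq:model}) with fixed $p$ and normal margins. Suppose that $R$ is $b$-regular for some $b$ and has graph $G$. Suppose also that the prior density given $G$ is bounded away from zero near the true $(\mu,\Sigma^{-1})$. Put $s_n=(\log n)^{A+3}/\sqrt n$. Then, for some $C$, the posterior probability of the event
\[
G'=G\quad\text{and}\quad|\rho'_{kl}-\rho_{kl}|\le Cs_n\ \text{ for all pinned }k,l
\]
tends to one in mean, uniformly over $Q_1,\dots,Q_p$. If $G$, $\psi$ and $R$ are as in Theorem~\ref{thm:dich}(i), the same holds for the event $|\psi(R')-\psi(R)|\le Cs_n$.
\end{thm}

The outliers in this theorem need not be large, and it need not be possible to tell which cells they occupy.

\section{Discussion}\label{sec:disc}

Under the stated conditions, independent cell-wise contamination obstructs nearly parametric inference only through the diagonal of the covariance matrix. Independence across cells is used throughout, and the results do not cover an adversary who inspects the whole row. Covariates are not treated.

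The sample size at which the bounds take effect may be very large when $b$ or $1-2\ep$ is small, and we make no claim about computational cost. We have not determined whether the logarithmic factors are necessary, or whether credible sets for diagonal-free functionals have the nominal coverage.

\newpage
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Notation}

Put $\eta=1-2\ep$, and let $\gamma$ be the standard normal law. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_r$ are taken with respect to $\gamma$. The orthonormal Hermite polynomials are $H_0=1$, $H_1(z)=z$, $H_2,\dots$, and $\hat f(j)=\langle f,H_j\rangle$. The operator
\[
T_\rho f(x)=\int f\big(\rho x+\sqrt{1-\rho^2}\,w\big)\,\gamma(dw)
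\]
is self-adjoint, is a contraction in every $\|\cdot\|_r$, and satisfies $T_\rho H_j=\rho^jH_j$. In particular, if $|\rho|\le1-b$, the part of $T_\rho f$ of degree greater than $J$ has $L^2$ norm at most $(1-b)^J\|f\|_2$.

Write $Ku(z)=\int u(y)K(z,dy)$. For $P\in\Pc(R)$, bounded $u,v$ and $k\ne l$, conditional independence gives
\begin{equation}\label{eq:mom}
\E_P[v(y_k)u(y_l)]=\langle K_kv,\,T_{\rho_{kl}}K_lu\rangle .
\end{equation}
Primed symbols refer to a second law $P'\in\Pc(R')$. Let $\Uc_J$ be the set of functions $\Rb\to\{-1,1\}$ that are constant on each of at most $J+1$ intervals partitioning $\Rb$. For $u$ and $v$ in the convex hull $\conv\Uc_J$,
\begin{equation}\label{eq:step}
\big|\E_P[v(y_k)u(y_l)]-\E_{P'}[v(y_k)u(y_l)]\big|\le(J+1)^2\,d(P,P').
\end{equation}
In Sections~\ref{sm:main} and \ref{sm:graph}, all constants, including those in $O(\cdot)$ and $o(\cdot)$, depend only on $\ep$ and $b$ unless indicated otherwise.

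\section{Theorem 1}\label{sm:main}

\subsection{Lemmas}

The first lemma inverts a kernel with functions that have few jumps.

\begin{lem}\label{lem:inv}
Let $K$ be a kernel of the form (\ref{eq:model}).
\begin{itemize}
\item[(i)] For each polynomial $q$ of degree at most $J$, there is $v\in\Uc_J$ with $\langle Kv,q\rangle\ge\eta\|q\|_1$.
\item[(ii)] For each $g$ with $|g|\le1$, there is $u\in(2/\eta)\conv\Uc_J$ such that $\widehat{Ku}(j)=\hat g(j)$ for $0\le j\le J$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $q\ne0$. Since $\tau$ is strictly increasing, some $v\in\Uc_J$ satisfies $v(\tau(z))=\sgn q(z)$ except at the zeros of $q$. Then $Kv\cdot\sgn q\ge(1-\ep)-\ep=\eta$ almost everywhere, which proves (i).

For (ii), identify a function with its first $J+1$ Hermite coefficients. The functions with $|g|\le1$ form a convex set $B\subset\Rb^{J+1}$ with support function $\|q\|_1$, so the origin is interior to $B$. By (i), the support function of the convex set $V=\conv\{Kv:v\in\Uc_J\}$ is at least that of $\eta B$. Hence $\eta B\subset\overline V$. It follows that $(\eta/2)B$ lies in the interior of $\overline V$, which is contained in $V$.
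\end{proof}

The second lemma controls signs. It uses the variation diminishing property of the Gaussian kernel \citep{Kar}, which we verify in the case needed.

\begin{lem}\label{lem:sign}
If $\rho_{kl}\rho'_{kl}<0$, then $|\rho_{kl}|+|\rho'_{kl}|\le2\pi\eta^{-2}d(P,P')$.
\end{lem}

\begin{proof}
Take $(k,l)=(1,2)$, drop these subscripts, and suppose that $\rho>0>\rho'$.

First let $g$ be bounded with $g(z)\sgn(z-s)\ge\eta$ almost everywhere, where $s$ is finite. Up to a positive factor, $T_\rho g(x)$ equals
\[
\int g(z)\exp\Big\{\frac{\rho x(z-s)}{1-\rho^2}-\frac{z^2}{2(1-\rho^2)}\Big\}dz ,
\]
which is strictly increasing in $x$. Thus $T_\rho g$ has at most one zero, where it passes from negative to positive. Let $\Phi$ be the distribution function of $\gamma$. Pairing $T_\rho g$ with $\sgn(x-\rho s)$ gives
\[
\|T_\rho g\|_1\ge\eta\int\Big\{2\Phi\Big(\frac{\rho|z-s|}{\sqrt{1-\rho^2}}\Big)-1\Big\}\gamma(dz)\ge\frac{2\eta}{\pi}\arcsin\rho\ge\frac{2\eta}{\pi}\rho ,
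\]
because the integral is smallest at $s=0$. The same statements hold for $\rho'$, with the direction of the sign change reversed and $|\rho'|$ in the bound. If $s=\pm\infty$, both functions have constant sign and norm at least $\eta$.

For $i=1,2$, let $F_i$ be the average of the distribution functions of $y_i$ under $P$ and $P'$. With $U$ uniform on $(0,1)$, define for $w\in[0,1]$
\[
u_{i,w}(y)=2\Pr\big[F_i(y-)+U\{F_i(y)-F_i(y-)\}>w\big]-1 .
\]
This function is nondecreasing, equals $\pm1$ except at one point at most, and belongs to $\conv\Uc_1$. Moreover, $\int|u_{i,w}-u_{i,\tilde w}|\,dF_i=2|w-\tilde w|$, and $u_{i,0}=1$ and $u_{i,1}=-1$ almost surely under $F_i$. Each of $K_iu_{i,w}$ and $K'_iu_{i,w}$ is a function $g$ of the kind just considered, and is continuous in $w$ in $L^1(\gamma)$. Put
\[
\alpha(w)=\gamma\{K_1u_{1,w}<0\},\qquad\beta(w)=\gamma\{T_\rho K_2u_{2,w}<0\},
\]
and define $\alpha',\beta'$ in the same way from the second model. The functions inside the braces are nonzero almost everywhere. Hence $\alpha,\beta,\alpha',\beta'$ are continuous, and they equal $0$ at $w=0$ and $1$ at $w=1$.

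On $[0,1]^2$, let $X=\alpha(w_1)-\beta(w_2)$ and $X'=\alpha'(w_1)+\beta'(w_2)-1$. The function $X'+X$ is nonpositive at $w_1=0$ and nonnegative at $w_1=1$. The function $X'-X$ is nonpositive at $w_2=0$ and nonnegative at $w_2=1$. By the Poincar\'e--Miranda theorem, they have a common zero, at which $X=X'=0$.

At that point, take $v=u_{1,w_1}$ and $u=u_{2,w_2}$. The two functions in the inner product (\ref{eq:mom}) have the same sign almost everywhere under $P$, and opposite signs under $P'$. Therefore
\[
\E_P[v(y_1)u(y_2)]\ge\frac{2\eta^2}{\pi}|\rho|,\qquad\E_{P'}[v(y_1)u(y_2)]\le-\frac{2\eta^2}{\pi}|\rho'| .
\]
The lemma follows from (\ref{eq:step}) with $J=1$.
\end{proof}

The third lemma has no rate. It serves to localize $R'$.

\begin{lem}\label{lem:cont}
For each $\zeta\in(0,1)$, there is $\delta_1=\delta_1(\ep,b,\zeta)>0$ such that, if $R$ and $R'$ are $b$-bounded and $d(P,P')\le\delta_1$, then $\max_{k,l}|\rho_{kl}-\rho'_{kl}|\le\zeta$.
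\end{lem}

\begin{proof}
Fix a pair and drop its subscripts. By Lemma~\ref{lem:sign} and symmetry, it suffices to exclude $|\rho'|\le|\rho|-\zeta$. Let $\Delta_m(\rho)$ be the supremum of $|\det(\langle g_i,T_\rho\tilde g_j\rangle)_{i,j\le m}|$ over functions bounded by one.

By the Cauchy--Binet formula, the determinant equals $\sum_S\rho^{\sigma(S)}g_S\tilde g_S$. Here $S$ ranges over sets of $m$ nonnegative integers, $\sigma(S)$ is the sum of the elements of $S$, and $g_S=\det(\hat g_i(j))_{i\le m,\,j\in S}$. By the Cauchy--Schwarz inequality,
\[
\Delta_m(\rho)=\sup_{g_1,\dots,g_m}\sum_S|\rho|^{\sigma(S)}g_S^2 ,
\]
with equality obtained from $\tilde g_i(z)=g_i(z\sgn\rho)$. Suppose that $|\rho'|\le|\rho|-\zeta$. Since $\sigma(S)\ge m(m-1)/2$, we have
\[
\Delta_m(\rho')\le(1-\zeta)^{m(m-1)/2}\Delta_m(\rho),\qquad\Delta_m(\rho)\ge\Delta_m(\zeta)>0 .
\]

Apply Lemma~\ref{lem:inv}(ii) to each $g_i$ and $\tilde g_j$, using the two kernels of $P$. By (\ref{eq:mom}) and (\ref{eq:step}), the resulting moments under $P'$ differ from $\langle g_i,T_\rho\tilde g_j\rangle$ by $O((1-b)^J+J^2\delta_1)$. These moments form a matrix of the same type for $\rho'$, with functions bounded by $2/\eta$. Hence, for a constant $C_m$ that may depend on $m$,
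\[
\Delta_m(\rho)\le(2/\eta)^{2m}\Delta_m(\rho')+C_m\{(1-b)^J+J^2\delta_1\}.
\]
Choose $m$ with $(2/\eta)^{2m}(1-\zeta)^{m(m-1)/2}\le1/2$. Then $\Delta_m(\zeta)\le2C_m\{(1-b)^J+J^2\delta_1\}$. This is false if $J$ is chosen large and then $\delta_1$ small.
\end{proof}

\subsection{Proof of Theorem 1}

Put $L=\log(1/\delta)$ and $J=\lceil L/b\rceil$, so that $(1-b)^J\le\delta$. For each $k$, fix a quadruple $(k,k',l,l')$ as in Definition~\ref{df:reg}. We decrease $\delta_0$ whenever needed. By Lemma~\ref{lem:cont}, we may assume that $|\rho'_{ij}|\ge b/2$ whenever $|\rho_{ij}|\ge b$.

\subsubsection*{Step 1. An approximate linear relation}

Let $g(z)=z$ for $|z|\le3\sqrt L$ and $g(z)=0$ otherwise. Then $\|g-H_1\|_2\le\delta$. By Lemma~\ref{lem:inv}(ii), for each variable $m$ there is $u_m\in(6\sqrt L/\eta)\conv\Uc_J$ such that $K'_mu_m$ and $g$ have the same Hermite coefficients up to order $J$. Hence, for $k\ne m$,
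\[
\|T_{\rho'_{km}}K'_mu_m-\rho'_{km}H_1\|_2\le C\delta\sqrt L .
\]
Define $h_m=K_mu_m$, which is bounded by $C\sqrt L$. By (\ref{eq:mom}) and (\ref{eq:step}), uniformly in $v\in\Uc_J$,
\begin{equation}\label{eq:weak}
\langle K_kv,\,T_{\rho_{km}}h_m\rangle=\rho'_{km}\langle K'_kv,H_1\rangle+O(\delta L^{5/2}).
\end{equation}
With $l$ taken from the quadruple of $k$, set
\[
f_k=T_{\rho_{kl}}h_l/\rho'_{kl},\qquad e_{km}=T_{\rho_{km}}h_m-\rho'_{km}f_k\quad(m\neq k).
\]
Applying (\ref{eq:weak}) to $m$ and to $l$ gives $|\langle K_kv,e_{km}\rangle|\le C\delta L^{5/2}$ for all $v\in\Uc_J$. The function $e_{km}$ is within $C\delta\sqrt L$ in $L^2$ of a polynomial of degree at most $J$. Lemma~\ref{lem:inv}(i), applied to that polynomial, gives the first of the bounds
\begin{equation}\label{eq:e}
\|e_{km}\|_1\le C\delta L^{5/2},\qquad\|e_{km}\|_\infty\le C\sqrt L,\qquad\|e_{km}\|_2\le\delta^{1/3}.
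\end{equation}
The second follows from the definition, and the third from the first two.

\subsubsection*{Step 2. The function $f_k$ is almost linear}

By (\ref{eq:e}), for all $j\ge0$ and $k\ne m$,
\[
|\rho_{km}^{\,j}\hat h_m(j)-\rho'_{km}\hat f_k(j)|\le\delta^{1/3}.
\]
Use this for the pairs $(k,l)$, $(k',l)$, $(k,l')$ and $(k',l')$. Eliminating $\hat h_l(j)$ and $\hat h_{l'}(j)$ gives
\begin{align*}
|\rho'_{kl}\,\rho_{k'l}^{\,j}\,\hat f_k(j)-\rho'_{k'l}\,\rho_{kl}^{\,j}\,\hat f_{k'}(j)|&\le2\delta^{1/3},\\
|\rho'_{kl'}\,\rho_{k'l'}^{\,j}\,\hat f_k(j)-\rho'_{k'l'}\,\rho_{kl'}^{\,j}\,\hat f_{k'}(j)|&\le2\delta^{1/3}.
\end{align*}
Put $\alpha=\rho_{kl}\rho_{k'l'}$ and $\beta=\rho_{kl'}\rho_{k'l}$, and let $\alpha',\beta'$ be the same products for $R'$. Eliminating $\hat f_{k'}(j)$ gives
\begin{equation}\label{eq:tetrad}
|\alpha'\beta^j-\beta'\alpha^j|\,|\hat f_k(j)|\le4\delta^{1/3}.
\end{equation}
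This inequality is symmetric in the two products, so assume $|\alpha|<|\beta|$. The ratio $\theta=\alpha/\beta$ satisfies $b^2\le|\theta|\le1-b$, and hence $|\theta-\theta^j|\ge b^3$ for all $j\ne1$, including $j=0$. By Lemma~\ref{lem:cont}, we may assume that $|\alpha'/\beta'-\theta|\le b^3/2$. Since $|\beta|\ge b^2$ and $|\beta'|\ge b^2/4$, inequality (\ref{eq:tetrad}) and the definition of $f_k$ give
\[
|\hat f_k(j)|\le C\min\big\{\delta^{1/3}b^{-2j},\ \sqrt L\,(1-b)^j\big\}\qquad(j\ne1).
\]
Use the first bound for $j\le L/\{12\log(1/b)\}$ and the second for larger $j$. We obtain
\[
\|f_k-\hat f_k(1)H_1\|_2=o(1)\qquad(\delta\to0).
\]
By (\ref{eq:weak}) with $m=l$, it follows that $\hat f_k(1)\langle K_kv,H_1\rangle=\langle K'_kv,H_1\rangle+o(1)$, uniformly in $v\in\Uc_J$. By Lemma~\ref{lem:inv}(i), the supremum over $v$ of the modulus of either inner product lies between $\eta\|H_1\|_1$ and $\|H_1\|_1$. Therefore
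\begin{equation}\label{eq:f1}
\eta/2\le|\hat f_k(1)|\le2/\eta .
\end{equation}

\subsubsection*{Step 3. The first Hermite coefficient}

By (\ref{eq:e}), we have $|\langle e_{km},H_1\rangle|\le\|g\|_\infty\|e_{km}\|_1+\|g-H_1\|_2\|e_{km}\|_2\le C\delta L^3$. That is,
\begin{equation}\label{eq:first}
|\rho_{km}\hat h_m(1)-\rho'_{km}\hat f_k(1)|\le C\delta L^3\qquad(k\ne m).
\end{equation}
For each $m$, there is $k\neq m$ with $|\rho_{km}|\ge b$. For that $k$, (\ref{eq:f1}) and (\ref{eq:first}) show that $|\hat h_m(1)|\in[1/C,C]$. Define
\[
\lambda_k=|\hat h_k(1)/\hat f_k(1)|^{1/2}\in[1/C,C].
\]
Apply (\ref{eq:first}) in both orders of $k$ and $m$. The number $|\rho'_{km}|$ is then within $C\delta L^3$ of both $|\rho_{km}\hat h_m(1)/\hat f_k(1)|$ and $|\rho_{km}\hat h_k(1)/\hat f_m(1)|$. The geometric mean of these two numbers lies between them and equals $\lambda_k\lambda_m|\rho_{km}|$. This proves (\ref{eq:main}) for pairs with $\rho_{km}\rho'_{km}\ge0$. For the other pairs, both correlations are $O(\delta)$ by Lemma~\ref{lem:sign}. \qed

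\section{Theorem 2}\label{sm:graph}

Work on the event $d(\mathbb{P}_n,P)\le\delta_n$, which has probability at least $1-1/(np)$ by (\ref{eq:vc}). Then $R\in\widehat\Cc$, and each $R'\in\widehat\Cc$ has a law $P'$ with $d(P,P')\le2\delta_n$. The condition $n\ge C\log p$ makes $\delta_n$ as small as required.

Let $\|\cdot\|_{\max}$ denote the largest absolute entry. Since $\Om'-\Om=\Om(R-R')\Om'$ and the row sums are bounded, Lemma~\ref{lem:cont} allows us to assume
\begin{equation}\label{eq:close}
\|\Om'-\Om\|_{\max}\le b^3/2 .
\end{equation}
Take $\Lambda=\diag(\lambda_k)$ from Theorem~\ref{thm:main}. Then
\[
\Lambda^{-1}R'\Lambda^{-1}=R+D+E,\qquad D=\Lambda^{-2}-I,\qquad\|E\|_{\max}\le Cr_n ,
\]
and consequently $\Om-\Lambda\Om'\Lambda=\Om(D+E)\Lambda\Om'\Lambda$. Put $x_s=\lambda_s^{-1}-\lambda_s$, so that $|\lambda_s-1|\le|x_s|$. The $(k,l)$ entry of this identity gives
\begin{equation}\label{eq:pin}
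\Big|\sum_{s=1}^p\Om_{ks}\,x_s\,\Om'_{sl}\Big|\le Cr_n\qquad\text{whenever }\Om_{kl}=\Om'_{kl}=0 .
\end{equation}

In case (a), the two graphs coincide by (\ref{eq:close}). If $m$ is the only common neighbor of nonadjacent $k$ and $l$, the sum in (\ref{eq:pin}) reduces to $\Om_{km}x_m\Om'_{ml}$. Hence $|\lambda_m-1|\le Cr_n$ for every pinned $m$, and the claim follows from (\ref{eq:main}).

In case (b), choose $m$ maximizing $|x_m|$, and let $k,l$ be distinct neighbors of $m$ with $|\Om_{km}|,|\Om_{ml}|\ge b$. By (\ref{eq:close}), both edges are also present in the graph of $R'$. Neither graph has a triangle, so $\Om_{kl}=\Om'_{kl}=0$. Replacing $\Om'$ by $\Om$ changes the sum in (\ref{eq:pin}) by at most $b^2|x_m|/2$. After this replacement only the term $s=m$ remains, because the graph of $R$ has no cycle of length four. That term is at least $b^2|x_m|$ in modulus, so $\max_s|x_s|\le Cr_n$. By (\ref{eq:main}), $\|R'-R\|_{\max}\le Cr_n$. Finally, $\|\Om'-\Om\|_{\max}\le b^{-2}\|R'-R\|_{\max}$. \qed

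\section{Proposition 1 and Theorem 3}\label{sm:dich}

\subsection{Proof of Proposition 1}

Put $W^2=16(\log n)/v$. Let $0\le s\le4\ep/W^2$, and let $a(\xi)$ be the distance from $\xi$ to $2W\mathbb Z$. We have the Fourier series
\begin{align*}
\chi_1(\xi):=\frac{sW}{2}a(\xi)&=\frac{2sW^2}{\pi^2}\sum_{j\ge1\ \rm odd}\frac{1-\cos(j\pi\xi/W)}{j^2},\\
\chi_2(\xi):=\frac s2a(\xi)\{W-a(\xi)\}&=\frac{2sW^2}{\pi^2}\sum_{j\ge2\ \rm even}\frac{1-\cos(j\pi\xi/W)}{j^2}.
\end{align*}
Thus $e^{-\chi_1}$ and $e^{-\chi_2}$ are the characteristic functions of compound Poisson laws $\nu_1$ and $\nu_2$, with intensities $sW^2/4$ and $sW^2/12$. Each law has mass at least $e^{-\ep}\ge1-\ep$ at zero. Moreover, $\chi_1(\xi)-\chi_2(\xi)=s\xi^2/2$ for $|\xi|\le W$.

For $v_0\in[v/2,v]$, let $f$ be the difference of the densities of ${\rm N}(0,v_0)*\nu_1$ and ${\rm N}(0,v_0+s)*\nu_2$. Its Fourier transform $\kappa$ is Lipschitz and vanishes on $[-W,W]$. It satisfies $|\kappa|+|\kappa'|\le C(1+|\xi|)e^{-v_0\xi^2/2}$ almost everywhere. By the Cauchy--Schwarz inequality and Plancherel's theorem,
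\[
\Big(\int|f|\Big)^2\le\pi\int(1+x^2)f(x)^2dx=\frac12\int(|\kappa|^2+|\kappa'|^2)\le Ce^{-v_0W^2/2}\le Cn^{-4}.
\]

Both ${\rm N}_p(0,R)$ and ${\rm N}_p(0,R+D)$ are obtained by adding independent normal errors to ${\rm N}_p(0,R-vI)$. In coordinate $k$, the error variances are $v$ and $v+D_{kk}$. Apply the construction with $s=|D_{kk}|$. Add an independent $\nu_1$ variable in the model with the smaller variance, and a $\nu_2$ variable in the other. The resulting laws belong to $\Pc(R)$ and $\Pc(R')$ and are within $Cpn^{-2}$ in total variation. Their $n$-fold products are therefore within $Cp/n$. \qed

\subsection{Proof of Theorem 3}

The cone $\Kc_G$ is a convex open subset of a linear space. For $B\in\Kc_G$, let $F(B)$ be the vector of off-diagonal entries of $B^{-1}$, and put $\widetilde F(B)=(F(B),\psi(B^{-1}))$. Both maps are real-analytic, so their differentials have maximal rank outside a closed null set. The kernel of $dF$ at $\Om=R^{-1}$ consists of the matrices $\Om D\Om$, with $D$ diagonal, that vanish at the non-edges. Hence $\psi$ is diagonal-free at $R$ exactly when $dF$ and $d\widetilde F$ have equal ranks at $\Om$.

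Next we check that regularity is generic. No entry of $B^{-1}$ vanishes identically on $\Kc_G$. Indeed, all entries are positive when $B$ is the identity minus a small positive multiple of the adjacency matrix of the connected graph $G$. If $1,2,3,4$ is a path in $G$, the difference $|\rho_{12}\rho_{34}|-|\rho_{14}\rho_{32}|$ is nonzero when $B$ has only these three edges. By analyticity, outside a closed null set all correlations are nonzero and this difference is nonzero.

At such a point, every $k$ belongs to a quadruple with $|\rho_{kl}\rho_{k'l'}|\ne|\rho_{kl'}\rho_{k'l}|$. Otherwise $|\rho_{ij}|/|\rho_{ki}\rho_{kj}|$ would have the same value for all pairs $\{i,j\}$ not containing $k$. Then $|\rho_{ij}|=c_ic_j$ for all $i\ne j$ and some positive $c_1,\dots,c_p$, and the difference above would vanish.

All these exceptional sets are invariant under positive diagonal rescaling. Their union therefore defines a closed null set $\mathcal N\subset\Mc_G$. Fix $R\notin\mathcal N$. For some $b>0$, all matrices near $R$ are $b$-regular and have all correlations at least $b$ in modulus.

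Suppose first that the two maximal ranks are equal. By the constant rank theorem, $\psi(B^{-1})$ is a smooth function of $F(B)$ near $\Om$. So, in a neighborhood of $\Om$,
\begin{equation}\label{eq:lip}
|\psi(B_1^{-1})-\psi(B_2^{-1})|\le C\|F(B_1)-F(B_2)\| .
\end{equation}
Let the true matrix $R_1$ lie in a small neighborhood $U$ of $R$, and let $\Cc$ consist of the $b$-bounded members of $\Mc_G$. With probability at least $1-1/(np)$, the set $\widehat\Cc$ contains $R_1$ and Theorem~\ref{thm:main} applies, for large $n$, to $R_1$ and any $R'\in\widehat\Cc$.

By Lemma~\ref{lem:cont}, $R'-R_1\to0$ uniformly. Hence $\lambda_k\lambda_l\to1$ for all $k\ne l$, and so $\Lambda\to I$. Apply (\ref{eq:lip}) with $B_1=R_1^{-1}$ and $B_2=\Lambda\Om'\Lambda$. By (\ref{eq:main}) and scale invariance, $|\psi(R')-\psi(R_1)|\le Cr_n$. This proves (i).

Suppose now that the maximal ranks differ. Near $\Om$, the level set of $F$ through $\Om$ is a manifold with tangent space $\ker dF$, and $d\psi$ does not vanish on this space. Hence there is a smooth curve of diagonal matrices $D(s)$ with
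\[
D(0)=0,\qquad\{R+D(s)\}^{-1}\in\Kc_G,\qquad\frac{d}{ds}\psi(R+D(s))\Big|_{s=0}\ne0 .
\]
Take $s=c_1/\log n$ with $c_1>0$ small. Proposition~\ref{prop:lower} gives two models whose sample laws are within $o(1)$ in total variation, and whose values of $\psi$ differ by at least $2c/\log n$. Both correlation matrices eventually lie in $U$. For any estimator, the two probabilities of an error of at least $c/\log n$ sum to at least $1-o(1)$. This proves (ii). \qed

\section{Theorem 4}\label{sm:post}

Constants may now depend on $p$, $\ep$, the true normal parameters and the prior, but not on the kernels $Q_k$. Let $d_g$ be defined as $d$, using only intervals that are unions of grid intervals. Let $\Pi$ denote the prior, and put $\delta=\ell^A/\sqrt n$. Note that $M\le C\ell^7$.

\subsubsection*{Step 1. Prior mass}

Let $q_k(z)$ be the vector of probabilities that the true $Q_k(z,\cdot)$ assigns to the grid intervals. Put $N=\lceil\ell^2\rceil$, and consider the array of Hermite coefficients of order at most $N$ of the $M$ components of $q_k$.

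A linear functional of this array has the form $\sum_{a\le M}\langle q_{k,a},\pi_a\rangle$, with polynomials $\pi_a$ of degree at most $N$. Among simplex-valued functions, it is maximized by putting all the mass at the first index $a$ that maximizes $\pi_a(z)$. Up to a null set, this is a step function with at most $M^2N$ knots. The arrays of such step functions form a compact set, since the knots range over the extended line. By separation and Carath\'eodory's theorem, the array of $q_k$ is a convex combination of at most $M(N+1)+1$ of them. It is thus the array of a simplex-valued step function $\tilde q_k$ with at most $CM^3N^2\le C\ell^{25}$ knots.

Replace the $q_k$ by the $\tilde q_k$ one at a time. Each replacement changes the probability of a grouped outcome by at most $\|\E[e(z_k)\mid z_{-k}]\|_{L^2}$, where $e$ is a component of $q_k-\tilde q_k$. This norm equals $\|T_re\|_2\le r^N$, where $r<1$ is the multiple correlation of $z_k$ with the other variables. Summing over the $M^p$ outcomes, we find that the grouped law changes by $o(n^{-3})$ in total variation.

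Let $\mathcal B$ be the set of parameters with the following properties:
\begin{itemize}
\item the graph is $G$, and $(\mu,\Sigma^{-1})$ is within $n^{-4}$ of the true value;
\item the $k$-th step function has as many knots as $\tilde q_k$, each within $n^{-4}$ of the corresponding knot on the scale of $\Phi$;
\item each of its values is within $2n^{-4}$, in the $\ell_1$ norm, of the corresponding value of $\tilde q_k$.
\end{itemize}
Every grouped law in $\mathcal B$ is within $Cn^{-3}$ of the true one in total variation. The requirement on a knot has prior probability at least $n^{-4}$, and that on a value has probability at least $n^{-4(M-1)}$. Therefore
\begin{equation}\label{eq:mass}
\Pi(\mathcal B)\ge\exp(-\ell^A|G|-C\ell^{33}).
\end{equation}

\subsubsection*{Step 2. Contraction in $d_g$}

We use the testing argument of \citet{LC}. Average the law of the grouped sample over $\Pi(\cdot\mid\mathcal B)$. This mixture is within $Cn^{-2}$ of the true law, and it is at most $\Pi(\mathcal B)^{-1}$ times the prior predictive law. Hence, for any set $\mathcal A$ of parameters $\vartheta$ and any test $\varphi$,
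\[
\E\,\Pi(\mathcal A\mid{\rm data})\le\E\varphi+Cn^{-2}+\frac{1}{\Pi(\mathcal B)}\int_{\mathcal A}\E_\vartheta(1-\varphi)\,\Pi(d\vartheta).
\]
For $\mathcal A=\{|G'|>|G|\}$, take $\varphi=0$. By (\ref{eq:mass}), the last term is at most $C\exp(-\ell^A+C\ell^{33})$, which tends to zero.

For $\mathcal A=\{d_g(P',P)>\delta\}$, reject when $d_g(\mathbb{P}_n,P)>\delta/2$. By (\ref{eq:vc}), both error probabilities are at most $4p^2(n+1)^4\exp(-\ell^{2A}/128)$, so the right side again tends to zero. It remains to study the parameters with
\[
|G'|\le|G|,\qquad d_g(P',P)\le\delta .
\]

\subsubsection*{Step 3. Stability for grouped data}

The prior has compact support, so after decreasing $b$ every $R'$ is $b$-bounded. In both models, move every outlying value to a fixed representative of its grid interval. This does not change the grouped laws. For any interval $I$, let $\bar I$ be the union of the grid intervals whose representatives lie in $I$. The events $y_k\in I$ and $y_k\in\bar I$ differ only if the cell is clean and falls in one of at most two grid intervals. Therefore $d(P,P')\le\delta+C\ell^{-3}$.

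By Lemma~\ref{lem:cont}, $R'\to R$ uniformly, and so $\Om'\to\Om$. For large $n$, it follows that $G'$ contains $G$, and hence $G'=G$. It also follows that $\rho_{kl}\rho'_{kl}\ge0$ for all $k,l$.

We next show that Lemma~\ref{lem:inv} holds for $J\le C\ell$, with $\eta/2$ in place of $\eta$, when $\Uc_J$ is restricted to functions that are constant on the grid intervals. Let $q\neq0$ have degree at most $J$, and let $f$ be its product with the density of $\gamma$. Then $f$ is a linear combination of the first $J+1$ Hermite functions $\omega_j$. These are orthonormal for Lebesgue measure and satisfy $|\omega_j|\le1$ and $\int z^2\omega_j^2\,dz=j+1/2$. Each coefficient of $f$ is thus at most $\|q\|_1$ in modulus. Using the Cauchy--Schwarz inequality for the tails, we obtain
\[
\sup|f|\le(J+1)\|q\|_1,\qquad\int_{|z|>x}|f|\le(2/x)^{1/2}(J+1)^{3/2}\|q\|_1 .
\]

On the scale of $z$, the grid has mesh at most $C\ell^{-3}$ and covers $[-c\ell^4,c\ell^4]$. On each bounded grid interval, let $v$ equal the sign of $q$ at a point of the corresponding $z$-interval where $q\ne0$. Extend $v$ to the two unbounded intervals without a sign change. Then $v\in\Uc_J$, and $v\circ\tau=\sgn q$ outside the two tails and at most $2J$ further intervals. By the last display,
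\[
\langle Kv,q\rangle\ge(\eta-C\ell^{-1/2})\|q\|_1\ge(\eta/2)\|q\|_1
\]
for large $n$. This is part (i) of the lemma, and part (ii) follows as before.

Inequality (\ref{eq:step}) holds with $d_g$ for the restricted class. Apart from (\ref{eq:step}), the proof of Theorem~\ref{thm:main} uses $d(P,P')$ only to ensure that $R'$ is close to $R$ and to treat opposite signs. Both points have been settled above. The same proof therefore gives $\lambda_k\in[1/C,C]$ with
\[
\max_{k\ne l}|\rho'_{kl}-\lambda_k\lambda_l\rho_{kl}|\le C\delta\ell^3=Cs_n .
\]
Since $G'=G$ and $\Om'\to\Om$, inequality (\ref{eq:pin}) holds with $s_n$ in place of $r_n$. It gives $|\lambda_m-1|\le Cs_n$ for every pinned $m$, which proves the first assertion. In the setting of Theorem~\ref{thm:dich}(i), all correlations are nonzero, so $\Lambda\to I$. The second assertion then follows from (\ref{eq:lip}). \qed

\end{document}
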